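# An Energy-Balance Proof of the Pairwise Stability Conditions for Distributed Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the distributed stability theorem of Zhang, Chen, Yu and Ho for time-varying linear interconnected systems with bounded matrices. The theorem states that bounded gains and one matrix inequality per pair of neighbors, with a common rate $\lambda<1$, keep the estimation error mean-square uniformly bounded. The coupling structure is arbitrary. As is implicit in the original proof, neighbors are mutual and each subsystem assigns them nonnegative weights that sum to one. The new proof splits the change in each subsystem's error energy among its links and observes that the two shares of a link have a nonpositive sum. It needs no network-wide matrix, covariance recursion or centralized stability result. It also applies to correlated and non-Gaussian noises with bounded second moments. Two examples mark the limits of the original statements.

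*Index Terms*: Interconnected systems; distributed estimation; distributed stability conditions; dissipativity.

## I. Introduction

In an interconnected system, the estimation error of each subsystem feeds into the errors of its neighbors. Local estimators that are stable in isolation may therefore diverge once they are connected. For large networks, one wants to exclude this by tests that involve only neighbors.

Two lines of work are relevant here. The first computes the gains from local Riccati equations that are inflated to account for the couplings, as in Farina and Carli [2] and Hu et al. [3]. The second constrains the gains directly. Its result of interest to us is the main theorem of Zhang, Chen, Yu and Ho [1, Theorem 1], which requires one matrix inequality per pair of neighbors and no special topology.

The proof in [1] passes through the whole network. Each pair matrix is permuted, and the results are stacked and then compressed by an assembly matrix. A further Schur complement gives a centralized norm bound. Finally, a separate proposition derives boundedness from the network covariance recursion by a three-case argument. We know of no other proof. All comparisons refer to the arXiv version of [1], as we have not seen the text of the later journal version.

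The idea of adding pairwise inequalities is not ours. It underlies the assembly step in [1], and it is one direction of the characterization of block factor-width-two matrices in [4, Theorem 3]. Adding local energy balances is likewise classical in dissipativity theory [5], [6]. What we add is a choice of test vectors that turns the inequalities of [1] into such a balance. No result of these papers is used in the proof. The contributions are as follows.

- **A shorter proof.** Stability follows from two scalar identities and the triangle inequality. The equivalence of the two forms of the conditions is also proved, whenever the inverses in the first form exist.
- **Weaker noise assumptions.** The argument holds along each sample path, so the noises need only have bounded second moments.
- **Consequences for design.** The delayed-communication criterion of [1] follows in a few lines. So does the stability of its optimization-based estimator, when the constraints are met at every step. An auxiliary covariance bound asserted for that estimator is shown to fail in general.

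*Notations*: We write $\mathbb N_l=\{1,\dots,l\}$. The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|_2$, and $\mathrm{col}\{\cdot\}$ stacks vectors. Inequalities between symmetric matrices refer to the semidefinite order. For a family of vectors $\xi=(\xi_i)_{i\in\mathbb N_l}$, put $|\xi|^2=\sum_i|\xi_i|^2$. If $\xi$ is random, $\|\xi\|_{\rm ms}=(\mathrm E|\xi|^2)^{1/2}$ is its $L^2$ norm.

## II. Problem Formulation

### A. Time-varying Interconnected System Model

Subsystem $i\in\mathbb N_l$ has state $x_i\in\mathbb R^{n_i}$, a set of neighbors $\Omega_i\subseteq\mathbb N_l\setminus\{i\}$, and dynamics

$$
\begin{aligned}
x_i(k+1)&=\sum_{j\in\Omega_i\cup\{i\}}A_{ij}(k)x_j(k)+\Gamma_i(k)w_i(k),\\
y_i(k)&=C_i(k)x_i(k)+D_i(k)v_i(k).
\end{aligned}\tag{1}
$$

The norms of $A_{ij}(k)$, $\Gamma_i(k)$, $C_i(k)$ and $D_i(k)$ are at most $\alpha_{ij}$, $\delta_\gamma$, $\delta_c$ and $\delta_d$, respectively. The noises are only required to satisfy

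$$
\|w(k)\|_{\rm ms}\le\sigma_w,\qquad \|v(k)\|_{\rm ms}\le\sigma_v\qquad\text{for all }k.\tag{2}
$$

The Gaussian white noises of [1], with covariances $Q_{w_i}$ and $Q_{v_i}$, satisfy (2) with $\sigma_w^2=\sum_i\mathrm{Tr}\,Q_{w_i}$ and $\sigma_v^2=\sum_i\mathrm{Tr}\,Q_{v_i}$.

**Assumption 1 (Neighbors and weights).** We have $j\in\Omega_i$ if and only if $i\in\Omega_j$. At each instant, subsystem $i$ has weights $\epsilon_{ij}(k)\ge0$ with $\sum_{j\in\Omega_i}\epsilon_{ij}(k)=1$.

**Remark 1.** The normalization is stated in [1], and the other two conventions are implicit there. Its conditions use both $\epsilon_{ij}$ and $\epsilon_{ji}$ for each coupled pair, so neighbors are mutual. This does not restrict the coupling structure, since a one-way coupling simply has $A_{ji}=0$. Nonnegativity is forced by the diagonal entries of its inequality (18), which is (6) below. Example 1 shows that nonnegativity cannot be dropped.

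### B. Problem of Interest

The estimator of [1] is

$$
\begin{aligned}
\hat x_i^p(k)&=\sum_{j\in\Omega_i\cup\{i\}}A_{ij}(k-1)\hat x_j(k-1),\\
\hat x_i(k)&=\hat x_i^p(k)+K_i(k)\big[y_i(k)-C_i(k)\hat x_i^p(k)\big].
\end{aligned}\tag{3}
$$

Put $K_{C_i}(k)=I-K_i(k)C_i(k)$ and $F_{ij}(k)=K_{C_i}(k)A_{ij}(k-1)$. By (1) and (3), the error $\tilde x_i=x_i-\hat x_i$ obeys

$$
\begin{aligned}
\tilde x_i(k)&=\sum_{j\in\Omega_i\cup\{i\}}F_{ij}(k)\tilde x_j(k-1)+d_i(k),\\
d_i(k)&:=K_{C_i}(k)\Gamma_i(k-1)w_i(k-1)-K_i(k)D_i(k)v_i(k).
\end{aligned}\tag{4}
$$

If $\|K_i(k)\|_2\le\eta$ for all $i$, then (2) and the triangle inequality give

$$
\|d(k)\|_{\rm ms}\le\sigma:=(1+\eta\delta_c)\delta_\gamma\sigma_w+\eta\delta_d\sigma_v.\tag{5}
$$

Let $P_i(k)=\mathrm E\{\tilde x_i(k)\tilde x_i^{\rm T}(k)\}$. The goal is the following property.

**Definition 1 (Mean-square uniformly bounded [1]).** The estimator (3) is mean-square uniformly bounded if any initial bounds $\|P_j(k_0)\|_2\le p_j$ $(j\in\mathbb N_l)$ imply a bound on all $\|P_i(k)\|_2$, $k\ge k_0$, that is independent of $k$ and $k_0$.

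## III. Main Results

We first prove the stability theorem and then apply it to the gain design of [1].

### A. Distributed Stability Conditions

Fix $0<\lambda<1$ and $0<\eta<\infty$. Omitting the argument $k$, define for $j\in\Omega_i$

$$
N_i=\begin{bmatrix}-\lambda I&F_{ii}\\F_{ii}^{\rm T}&-\lambda I\end{bmatrix},\qquad
N_{ij}=\begin{bmatrix}0&F_{ij}\\F_{ji}^{\rm T}&0\end{bmatrix},\qquad
M_{ij}=\begin{bmatrix}\epsilon_{ij}N_i&N_{ij}\\N_{ij}^{\rm T}&\epsilon_{ji}N_j\end{bmatrix}.
$$

The eigenvalues of $N_i+\lambda I$ are plus and minus the singular values of $F_{ii}$. Hence the largest eigenvalue of $N_i$ is $\|F_{ii}\|_2-\lambda$.

**Theorem 1 (Distributed stability conditions).** Consider (1)–(3) under Assumption 1, together with the following conditions.

- **C1)** $\|F_{ii}\|_2\le\lambda$ and $\|K_i\|_2\le\eta$ for all $i$.
- **C2)** $S_{ij}:=\epsilon_{ij}\epsilon_{ji}N_i-N_{ij}N_j^{-1}N_{ij}^{\rm T}\le0$ for all $i$ and all $j\in\Omega_i$.

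(a) Whenever the inverses in C2 exist, C1 and C2 together are equivalent to

$$
M_{ij}\le0\quad(j\in\Omega_i,\ j>i),\qquad\|K_i\|_2\le\eta\qquad(i\in\mathbb N_l).\tag{6}
$$

(b) Suppose that at every $k>k_0$ either C1 and C2 hold, or (6) holds. If $\|P_j(k_0)\|_2\le p_j$ for all $j$, then

$$
\|P_i(k)\|_2\le\max\Big\{\sum_jn_jp_j,\ \frac{\sigma^2}{(1-\lambda)^2}\Big\}\qquad(i\in\mathbb N_l,\ k\ge k_0).\tag{7}
$$

In particular, the estimator is mean-square uniformly bounded.

**Proof.** The quadratic form of $M_{ij}$ at $\mathrm{col}\{z_i,z_j\}$ is

$$
m_{ij}=\epsilon_{ij}z_i^{\rm T}N_iz_i+2z_i^{\rm T}N_{ij}z_j+\epsilon_{ji}z_j^{\rm T}N_jz_j.\tag{8}
$$

Since $N_{ji}=N_{ij}^{\rm T}$, we have $m_{ij}=m_{ji}$. The restriction $j>i$ in (6) is therefore immaterial.

(a) This is the Schur complement step of [1], written out. The first inequality in C1 says that $N_i\le0$. This also follows from (6), because some $\epsilon_{ij}$ is positive. By invertibility, we may thus assume $N_i<0$ for all $i$. Completing the square gives

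$$
\epsilon_{ji}m_{ij}=z_i^{\rm T}S_{ij}z_i+h^{\rm T}N_jh,\qquad h=\epsilon_{ji}z_j+N_j^{-1}N_{ij}^{\rm T}z_i.
$$

If $\epsilon_{ji}>0$, the maximum over $z_j$ is attained at $h=0$, so $M_{ij}\le0$ is equivalent to $S_{ij}\le0$. If $\epsilon_{ji}=0$, each of these inequalities says that $N_{ij}=0$.

(b) By (a), we may assume (6). Fix $k>k_0$, and write the old error and the new error before noise as

$$
e_i=\tilde x_i(k-1),\qquad u_i=F_{ii}e_i+\sum_{j\in\Omega_i}F_{ij}e_j.
$$

Assign to the link from $i$ to $j$ the number

$$
t_{ij}=\epsilon_{ij}\big(2u_i^{\rm T}F_{ii}e_i-|u_i|^2-\lambda^2|e_i|^2\big)+2u_i^{\rm T}F_{ij}e_j.
$$

The weights sum to one, so the definition of $u_i$ gives

$$
\sum_{j\in\Omega_i}t_{ij}=|u_i|^2-\lambda^2|e_i|^2.\tag{9}
$$

Substituting $z_i=\mathrm{col}\{u_i,\lambda e_i\}$ and $z_j=\mathrm{col}\{u_j,\lambda e_j\}$ in (8) gives

$$
\lambda(t_{ij}+t_{ji})=m_{ij}\le0.\tag{10}
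$$

Now sum (9) over $i$. The terms on the left pair up as in (10), so $|u|\le\lambda|e|$. Since $\tilde x(k)=u+d(k)$, inequality (5) yields

$$
\|\tilde x(k)\|_{\rm ms}\le\lambda\|\tilde x(k-1)\|_{\rm ms}+\sigma.
$$

By induction, $\|\tilde x(k)\|_{\rm ms}\le\max\{\|\tilde x(k_0)\|_{\rm ms},\,\sigma/(1-\lambda)\}$. This proves (7), because $\|P_i(k)\|_2\le\mathrm{Tr}\,P_i(k)\le\|\tilde x(k)\|_{\rm ms}^2$ and $\|\tilde x(k_0)\|_{\rm ms}^2\le\sum_jn_jp_j$. ∎

**Remark 2.** Identity (9) divides the excess energy of subsystem $i$ among its links. Inequality (10) says that whatever one end of a link gains, the other end loses at least as much. These two lines replace the permutation, stacking, assembly and final Schur complement in [1, (20)–(27)]. The triangle inequality replaces the covariance recursion [1, (13)] and [1, Proposition 1].

**Remark 3.** The argument up to $|u|\le\lambda|e|$ concerns one instant and one sample path. The gains and weights may therefore depend on the measurements, provided that (6) holds almost surely. When (6) is assumed, no $N_i$ needs to be invertible. The restriction $\lambda>0$ loses nothing, since (6) remains true when $\lambda$ increases.

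**Remark 4.** The explicit constant in the appendix of [1] can also be recovered. Suppose, as there, that the gains are deterministic and that the noises are white and uncorrelated with each other and with the initial error. Relations (9) and (10) hold for every vector $e$, so the map $e\mapsto u$ has norm at most $\lambda$. The second moment $P(k)$ of the stacked error then satisfies $\|P(k)\|_2\le\lambda^2\|P(k-1)\|_2+q$, where

$$
q=(1+\eta\delta_c)^2\delta_\gamma^2\max_i\|Q_{w_i}\|_2+\eta^2\delta_d^2\max_i\|Q_{v_i}\|_2.
$$

Hence $\|P(k)\|_2\le\max\{\|P(k_0)\|_2,\ q/(1-\lambda^2)\}$.

When communication is delayed, a subsystem does not know the current gains of its neighbors. This case is covered by [1, Corollary 1], which we state with denominators cleared.

**Corollary 1.** Consider (1)–(3) under Assumption 1 with constant weights. Let $\beta_i\ge0$ satisfy $g_i:=\lambda-\alpha_{ii}\beta_i\ge0$ and

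$$
\beta_i^2\alpha_{ij}^2\le\epsilon_{ij}\epsilon_{ji}g_ig_j\qquad(i\in\mathbb N_l,\ j\in\Omega_i).\tag{11}
$$

If $\|K_{C_i}(k)\|_2\le\beta_i$ and $\|K_i(k)\|_2\le\eta$ for all $i$ and all $k>k_0$, then (6) holds at these instants, and the estimator is mean-square uniformly bounded.

**Proof.** Since $\|F_{ii}\|_2\le\alpha_{ii}\beta_i$, we have $N_i\le-g_iI$. Applying (11) to both $(i,j)$ and $(j,i)$ gives

$$
\|N_{ij}\|_2=\max\{\|F_{ij}\|_2,\|F_{ji}\|_2\}\le\sqrt{\epsilon_{ij}\epsilon_{ji}g_ig_j}.
$$

By (8), $m_{ij}\le-\big(\sqrt{\epsilon_{ij}g_i}\,|z_i|-\sqrt{\epsilon_{ji}g_j}\,|z_j|\big)^2\le0$. Thus (6) holds, and Theorem 1(b) applies. ∎

### B. Optimization-based Distributed Estimator

The design in [1, Theorem 2] selects $K_i(k)$ to minimize the trace of

$$
\hat P_i(k)=K_{C_i}(k)\hat P_i^p(k)K_{C_i}^{\rm T}(k)+K_i(k)D_i(k)Q_{v_i}D_i^{\rm T}(k)K_i^{\rm T}(k).\tag{12}
$$

Here $\hat P_i^p(k)$ is a locally computed substitute for the prediction error covariance. The constraints are either (6) or those of Corollary 1. If the gains in use satisfy them at every step, Theorem 1 shows that the estimator is mean-square uniformly bounded, however $\hat P_i^p(k)$ is chosen.

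It is also asserted in [1] that its choice of $\hat P_i^p(k)$ gives $\hat P_i(k)\ge P_i(k)$. That assertion plays no part in Theorem 1, and Example 2 shows that it is false in general. Its derivation uses an entrywise bound on cross-covariances as if it were a bound in the semidefinite order.

**Remark 5.** Under the assumptions of Remark 4, a valid bound is given by covariance inflation of the kind used in [2] and [3, (6)]:

$$
\hat P_i^p(k+1)=(\theta_i+1)\sum_{j\in\Omega_i\cup\{i\}}A_{ij}(k)\hat P_j(k)A_{ij}^{\rm T}(k)+\Gamma_i(k)Q_{w_i}\Gamma_i^{\rm T}(k),
$$

where $\theta_i$ is the number of neighbors of $i$. Indeed, for every vector $c$, the Cauchy–Schwarz inequality gives $(\sum_jc^{\rm T}A_{ij}\tilde x_j)^2\le(\theta_i+1)\sum_j(c^{\rm T}A_{ij}\tilde x_j)^2$. Taking expectations and using (4) and (12), we see that the inequalities $\hat P_i\ge P_i$ $(i\in\mathbb N_l)$ pass from $k$ to $k+1$.

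## IV. Illustrative Examples

**Example 1 (Negative weights).** Take four scalar subsystems on the path $1-2-3-4$. Let $A_{ii}=0$, $A_{ij}=1$ for neighbors, $K_i=0$ and $\lambda=1/2$. Choose

$$
\epsilon_{12}=\epsilon_{43}=1,\qquad\epsilon_{21}=\epsilon_{34}=4,\qquad\epsilon_{23}=\epsilon_{32}=-3.
$$

The weights of each subsystem sum to one, and C1 holds. Condition C2 also holds, because $S_{ij}=(2-\epsilon_{ij}\epsilon_{ji}/2)I$ and the products $\epsilon_{ij}\epsilon_{ji}$ are $4$, $9$ and $4$.

Without noise, however, each step multiplies the error by the adjacency matrix of the path. This matrix has the eigenvalue $(1+\sqrt5)/2>1$, so the error can diverge. Theorem 1 therefore fails if negative weights are allowed.

**Example 2 (The covariance bound of [1]).** Take two scalar subsystems with $A_{11}=A_{22}=1/4$ and $A_{12}=A_{21}=-1/4$. Let $C_i=D_i=\Gamma_i=Q_{w_i}=Q_{v_i}=1$, $\lambda=1/2$ and $\eta=1$. Let the initial errors and the noises be independent standard Gaussian variables, and set $\hat P_i(0)=P_i(0)=1$.

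The formula in [1, Theorem 2] gives $\hat P_i^p(1)=(\tfrac14-\tfrac14)^2+1=1$. The true prediction error variance is $\tfrac1{16}+\tfrac1{16}+1=\tfrac98$.

The objective (12) is $(1-K_i)^2+K_i^2$, which is minimized at $K_i=1/2$. These gains satisfy Corollary 1 with $\beta_i=1/2$ and $g_i=3/8$, and hence also (6). They are thus optimal under either set of constraints, yet

$$
P_i(1)=\frac14\cdot\frac98+\frac14=\frac{17}{32}>\frac12=\hat P_i(1).
$$

## V. Conclusion

For mutual neighbors with nonnegative normalized weights, the pairwise conditions of [1] imply that no link creates excess error energy. This becomes visible when each condition is evaluated at the old error and the new error before noise. Summing over the links gives a contraction on every sample path. With bounded system matrices and gains, mean-square uniform boundedness follows for every coupling structure and for all noises with bounded second moments.

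## References

[1] Y. Zhang, B. Chen, L. Yu, and D. W. C. Ho, "Distributed estimation for interconnected systems with arbitrary coupling structures," arXiv:2206.00221, 2022.

[2] M. Farina and R. Carli, "Partition-based distributed Kalman filter with plug and play features," arXiv:1507.06820, 2015.

[3] Z. Hu, B. Chen, J. Wang, D. W. C. Ho, W.-A. Zhang, and L. Yu, "Stability analysis of distributed estimators for large-scale interconnected systems: Time-varying and time-invariant cases," arXiv:2411.06380, 2024.

[4] Y. Zheng, A. Sootla, and A. Papachristodoulou, "Block factor-width-two matrices and their applications to semidefinite and sum-of-squares optimization," arXiv:1909.11076, 2019.

[5] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Archive for Rational Mechanics and Analysis*, vol. 45, pp. 321–351, 1972.

[6] P. Moylan and D. Hill, "Stability criteria for large-scale systems," *IEEE Transactions on Automatic Control*, vol. 23, no. 2, pp. 143–149, 1978.
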